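# The Leading Constant of Distributed Matching Approximation in Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give matching upper and lower bounds on the leading term of the deterministic distributed complexity of approximate maximum matching. Fix a degree bound $\Delta\ge2$ and an $\varepsilon\in(0,1)$ such that $1/\varepsilon$ is not an odd integer. Let $t$ be the largest odd integer below $1/\varepsilon$. With unbounded messages, $(t/2\pm o(1))\log^*n$ rounds are necessary and sufficient for a $(1-\varepsilon)$-approximation, both without weights and with arbitrary positive weights. Thus ratio $0.66$ costs asymptotically the same as ratio $0.01$, while ratio $0.67$ costs three times as much. For deterministic stateless centralized local algorithms, without weights or with weights of bounded ratio, the optimal number of probes is $(t\pm o(1))\log^*n$.

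Even, Medina and Ron obtained the coefficient $O(1/\varepsilon^2)$ for the number of rounds, and later work reduced it to roughly $1/\varepsilon$ without determining its value. Our lower bound already holds on rings. To match it we show that, for weights of bounded ratio, a number of rounds independent of $n$ suffices to find a subgraph of maximum degree two that contains a nearly optimal matching.

## 1 Introduction

Let $G$ be a graph with $n$ vertices and degrees at most $\Delta$. Even, Medina and Ron [EMR15] compute a $(1-\varepsilon)$-approximate maximum cardinality matching (MCM) deterministically in $\Delta^{O(1/\varepsilon)}+O(1/\varepsilon^2)\cdot\log^*n$ rounds. They also treat maximum weight matching (MWM). Their main setting is that of constant $\Delta$ and $\varepsilon$, where the $\log^*n$ term dominates. We ask how small its coefficient can be.

Suppose that $t$ is odd and $\frac1{t+2}<\varepsilon<\frac1t$. Put $\delta=\varepsilon-\frac1{t+2}$. We prove the following for deterministic $(1-\varepsilon)$-approximation algorithms.

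- For fixed $\varepsilon$, a distributed algorithm needs
$$\tfrac t2\log^*n-O(\log^*\log^*n)$$
rounds, even on unweighted rings. A stateless centralized local algorithm needs twice as many probes on graphs of maximum degree two.
- In unweighted graphs,
$$\tfrac t2\log^*n+\mathrm{poly}(\Delta/\delta)$$
rounds suffice. With arbitrary positive weights, the additive term becomes $(\Delta/\delta)^{O(1/\delta)}$.
- For weights in $[w_{\min},1]$, there is a stateless centralized local algorithm that makes
$$t\log^*n+2^{\mathrm{poly}(\Delta/(\delta w_{\min}))}$$
probes per query.

The trade-off between time and quality is therefore a staircase, and it is the same for every fixed $\Delta\ge2$. The supremum of the ratios achievable in $c\log^*n+O(1)$ rounds is $0$ for $c<\frac12$. It jumps to $\frac23$ at $c=\frac12$, to $\frac45$ at $c=\frac32$, to $\frac67$ at $c=\frac52$, and so on. We do not decide whether the positive suprema are attained.

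| Measure | Previous work | Here |
|---|---|---|
| rounds, MCM | $O(\varepsilon^{-2})\log^*n+\Delta^{O(1/\varepsilon)}$ [EMR15] | $\frac t2\log^*n+O(1)$ [Thm. 12] |
| rounds, MCM and MWM | $\tilde O(\varepsilon^{-1}\log^*n+\varepsilon^{-4}\log^2\Delta)$ [Har19] | $\frac t2\log^*n+O(1)$ [Thm. 12] |
| rounds, lower bound | $\Omega(\varepsilon^{-1}\log^*n)$ [LW08, Cha23] | $(\frac t2-o(1))\log^*n$ [Thm. 1] |
| probes, MCM | $(\log^*n)^{O(1/\varepsilon)}2^{O(\Delta^{1/\varepsilon})}$ [EMR14] | $(t\pm o(1))\log^*n$ [Thms. 1, 11] |

*Table 1: Deterministic bounds. In the last column, $\Delta\ge2$ and $\varepsilon\in(\frac1{t+2},\frac1t)$ are fixed, and $t$ is odd.*

### 1.1 Techniques

#### 1.1.1 Forcing an Odd Period

We apply Ramsey's theorem to blocks of $p$ identifiers. An algorithm that sees noticeably fewer than $\log^*n$ blocks can be forced to give an output of period $p$ on almost all of a ring. If $p$ is odd, one vertex in every $p$ remains unmatched.

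#### 1.1.2 Reduction to Maximum Degree Two

A nearly optimal half-integral matching is easy to compute without breaking symmetry, and its support has maximum degree two. However, the support may consist of triangles, in which case rounding loses a third of the value.

We instead start from a nearly optimal point of the matching polytope and move it in small steps towards half-integral points. Odd sets whose constraints become almost tight are contracted. An uncrossing argument shows that these sets form small disjoint groups, so we never have to choose between overlapping sets. A convex potential shows that the support becomes almost a union of paths and cycles.

#### 1.1.3 Breaking Only Short Periods

We cut the paths and cycles into short pieces and periodic pieces. On a periodic piece, a periodic matching is essentially optimal if the period $\ell$ is even. If $\ell$ is odd, it loses about a $1/\ell$ fraction at most. Hence it suffices to destroy the periods up to $t$, which takes a window of about $t\log^*n$ identifiers. The port numbers along the piece are periodic too, so this window can be read with one probe per identifier.

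### 1.2 Related Work

The closest upper bound is that of Harris [Har19], shown in Table 1. Its dependence on $\Delta$ is better than ours; our improvement is in the term that grows with $n$. Simulating an algorithm that first colors a power of the graph gives $f(\Delta,\varepsilon)\log^*n$ probes. In our probe bound, the coefficient does not depend on $\Delta$.

Czygrinow, Hańćkowiak and Wawrzyniak [CHW08] and Lenzen and Wattenhofer [LW08] proved that constant ratios require $\Omega(\log^*n)$ rounds. The order $\varepsilon^{-1}\log^*n$ is also known as a lower bound for independent sets, which on rings are equivalent to matchings (see Chang [Cha23], who credits [LW08]). Our proof refines the Ramsey argument of [CHW08]. Its treatment of far probes follows an idea of Göös et al. [GHLMS16], and Yoshida and Zhou [YZ20] also use a ring padded with isolated vertices.

The exact coefficient $\frac12$ is classical for 3-coloring rings [CV86, Lin92, RS15]. Boudier et al. [BKMSS26] classify optimization problems on directed rings up to constant factors.

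Rounding in the bipartite double cover is used in [Fis17, AKO18], and constant-time half-integral matchings are studied in [DS23]. Solomon [Sol18] constructs local matching sparsifiers whose degree depends on the arboricity and the accuracy.

We borrow four further ideas: auctions [Ber88], uncrossing of almost tight odd sets [AG14], markers in aperiodic words [Kri82], and shifted weight classes [GP13].

## 2 Preliminaries

### 2.1 Notations

Let $\mathrm{mwm}(G)$ be the maximum weight of a matching in $G=(V,E)$. Unweighted graphs have unit weights, and $\Delta\ge2$ throughout. For a vector $x$ indexed by edges, write $x(F)=\sum_{e\in F}x_e$. A *fractional matching* is a nonnegative vector whose sum at each vertex is at most $1$. The *matching polytope* is the convex hull of the matchings. Distances between edges are measured in the line graph.

### 2.2 The DistLocal and CentLocal Models

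We use the models of [EMR15]. Vertices have distinct identifiers (IDs) bounded by a polynomial in $n$, and each vertex numbers its edges by ports. The parameters $n$, $\Delta$ and, where relevant, $w_{\min}$ are known. A DistLocal algorithm runs in synchronous rounds, with no limit on message length or local computation.

A CentLocal algorithm receives an edge as a query and reports whether it is in the output. A *probe* $(v,i)$ returns the $i$th neighbor of $v$, with the reverse port and the edge weight, or returns "null". Any vertex may be probed. A *stateless* algorithm keeps nothing between queries. By a randomized stateless algorithm we mean a distribution over deterministic ones. The *probe radius* is the largest distance from a query to one of its probes.

An $r$-round algorithm can be simulated with $\Delta^{O(r)}$ probes [PR07]. A deterministic stateless algorithm of probe radius $r$ can be simulated in $r+O(1)$ rounds [EMR15].

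### 2.3 Known Results

**Fact A** [Edm65]. A fractional matching of a loopless multigraph is in the matching polytope if and only if, for every odd vertex set $S$, the edges inside $S$ have total value at most $(|S|-1)/2$.

**Fact B** [Har19, Theorem 1.3]. For $0<\gamma\le1/4$, a randomized distributed algorithm with $\mathrm{poly}(1/\gamma,\log\Delta)$ rounds finds, with probability at least $1-\gamma$, a matching of weight at least $\mathrm{mwm}(G)/(1+\gamma)$.

**Fact C** [ER52]. There is an absolute constant $C_0$ with the following property. If $m\ge r$, $c\ge2$ and $\log^*N\ge r+\log^*(cm)+C_0$, then every $c$-coloring of the $r$-subsets of $[N]$ has a monochromatic $m$-subset.

**Fact D** [CV86]. For some $k=\log^*N+O(1)$ there is a function $f:[N]^{k+1}\to[6]$ such that $f(a_0,\dots,a_k)\ne f(a_1,\dots,a_{k+1})$ whenever consecutive $a_i$ are distinct.

**Fact E** [Lin92]. Given a proper $q$-coloring of a graph of maximum degree $D$, a maximal independent set can be found deterministically in $O(D^2+\log^*q)$ rounds.

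**Fact F** [FW65]. A word of length at least $\ell+\ell'-1$ that has periods $\ell$ and $\ell'$ also has period $\gcd(\ell,\ell')$.

## 3 A Lower Bound for Approximate MCM

**Theorem 1.** *Fix an odd integer $p\ge1$ and $0<\varepsilon<1/p$. The following hold for algorithms that compute a $(1-\varepsilon)$-approximate MCM.*

1. *A deterministic DistLocal algorithm for $n$-vertex rings needs $\frac p2\log^*n-O(\log^*\log^*n)$ rounds.*
2. *A deterministic stateless CentLocal algorithm for $n$-vertex graphs of maximum degree two needs $p\log^*n-O(\log^*\log^*n)$ probes.*

*On graphs of maximum degree two, with isolated vertices allowed, both bounds also hold for randomized algorithms that succeed with probability at least $1-1/n$.*

**Terminology and Notation.** A ring is *oriented* if port 1 always leads to the successor. A CentLocal algorithm is *near* if it probes only endpoints of the query and vertices returned by earlier probes. On oriented rings, a $T$-round algorithm is simulated by a near algorithm with $2T+O(1)$ probes.

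**Lemma 2.** *Let $A$ be a deterministic stateless near algorithm with at most $q$ probes. Let $r=\lceil q/p\rceil+3$ and $m\ge 2r$. Let $U$ be a set of IDs with*
$$\log^*\lfloor |U|/p\rfloor\ge r+\log^*(3^{pr}m)+C_0 .$$
*Then some sequence of $pm$ distinct IDs from $U$ has the following property. Suppose that it appears consecutively in an oriented ring on which $A$ outputs a matching. Then $A$ accepts at most $\frac{p-1}2m+2pr$ of the $pm$ edges whose tails are in the sequence.*

*Proof.* Form $\lfloor|U|/p\rfloor$ disjoint blocks of $p$ IDs. Order the blocks, and order the IDs within each block. A set of $r$ blocks then defines an oriented path on $pr$ vertices.

For each edge of this path, record the answer of $A$, or record $\bot$ if a probe leads out of the path. The resulting list is the color of the set. There are at most $3^{pr}$ colors, so Fact C gives $m$ blocks all of whose $r$-subsets have the same color. Our sequence is their concatenation.

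Let $e$ be an edge whose tail is in the $i$th block, where $r\le i\le m-r$. On query $e$, the algorithm sees an interval of at most $q+2$ vertices. This interval lies in the blocks $j,\dots,j+r-1$ for some $1\le j\le i$. The blocks $j+1,\dots,j+r$ form a set of the same color. Hence $A$ gives the same answer on $e$ and on the edge $p$ steps later.

It follows that, among the $p$ edges with tails in block $i$, no two cyclically consecutive ones are accepted. For $p=1$, this means that the single edge is rejected. Since $p$ is odd, at most $(p-1)/2$ of these edges are accepted. Fewer than $2r$ other blocks remain. ∎

*Proof of Theorem 1.* Let $\zeta=1/p-\varepsilon$. Suppose that $q\le p\log^*n-C_1\log^*\log^*n$, where $C_1$ is a large constant and $n$ is large. Take $r$ as in Lemma 2 and $m=\lceil8r/\zeta\rceil$.

We have $\log^*(3^{pr}m)\le\log^*\log^*n+O(1)$, so the lemma applies to every set of at least $\log n$ IDs. The number of accepted edges per vertex of the resulting sequence is at most
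$$\tfrac12(1-1/p)+2r/m\le\tfrac12(1-\varepsilon-\zeta/2).\tag{1}$$

For part 1, remove such sequences from $[n]$ until fewer than $\log n$ IDs remain. Concatenate the sequences and the remaining IDs into an oriented ring. The algorithm accepts at most $\frac n2(1-\varepsilon-\zeta/2)+\log n$ edges, which is less than $(1-\varepsilon)\lfloor n/2\rfloor$.

We prove part 2 directly for a randomized algorithm $A$ with $q$ probes. Let $A'$ be the near algorithm that simulates $A$, but suppresses each probe to an unseen vertex and answers it by "null". Choose $N=\lceil\log n\rceil$ distinct random IDs $u_1,\dots,u_N\in[n]$. Each sequence $\iota$ of $pm$ distinct indices defines a graph $G_\iota$. It consists of an oriented ring on the corresponding IDs, together with $n-pm$ isolated vertices.

Fix $\iota$. The probability that $A$ fails on $G_\iota$ is at most $1/n$. Given what $A'$ has seen during a query, the unseen IDs of the ring are uniform among the remaining IDs. So a suppressed probe hits the ring with probability at most $pm/(n-pm)$. Hence $A$ and $A'$ differ on some edge of $G_\iota$ with probability at most $(pm)^2q/(n-pm)$.

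There are at most $N^{pm}=n^{o(1)}$ sequences $\iota$. We can therefore fix the coins and the IDs so that $A'$ succeeds on every $G_\iota$. By Lemma 2 and (1), on one of these graphs it accepts at most
$$\tfrac{pm}2(1-\varepsilon-\zeta/2)<(1-\varepsilon)\tfrac{pm-1}2$$
edges, a contradiction.

Finally, a randomized $T$-round algorithm becomes deterministic once a random string is fixed for each ID. On the graphs $G_\iota$ it is simulated with $2T+O(1)$ probes, so the same argument applies. ∎

**Remark.** A matching of odd period $p$ has an augmenting path of length at most $p$, between two consecutive unmatched vertices. Thus eliminating all augmenting paths of length at most $2k-1$ takes $(k-\frac12-o(1))\log^*n$ rounds. Their absence guarantees the ratio $k/(k+1)$, which is how [EMR15] certify their output. For small $\varepsilon$, any algorithm that provides this certificate needs about twice the optimal number of rounds.

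## 4 A DistLocal Reduction to Maximum Degree Two

**Theorem 3.** *For $\delta\in(0,1)$ and weights in $[w_{\min},1]$, a deterministic DistLocal algorithm with $\mathrm{poly}(\Delta/(\delta w_{\min}))$ rounds finds a subgraph $H$ of maximum degree at most two such that $\mathrm{mwm}(H)\ge(1-\delta)\,\mathrm{mwm}(G)$.*

By Theorem 1, degree two cannot be replaced by degree one.

In the analysis below, $n$ counts only the non-isolated vertices. A maximal matching has at least $n/(2\Delta)$ edges. With $\gamma=\delta w_{\min}/(18\Delta)$, it therefore suffices to achieve
$$\mathrm{mwm}(H)\ge\mathrm{mwm}(G)-9\gamma n.\tag{2}$$

**Terminology and Notation.** We use the parameters
$$\tau=\frac\gamma\Delta,\quad \kappa=\frac{\gamma^2}{4\Delta},\quad \theta=\frac{\gamma\kappa}2,\quad \sigma=\frac\theta2,\quad J=\Big\lceil\frac4{(\gamma\sigma\tau)^2}\Big\rceil,\quad \eta=\frac\gamma J .$$

A *state* has three parts: a partition $\mathcal C$ of $V$ into connected *clusters*, a set $F\subseteq E$ of edges between distinct clusters, and a nonnegative vector $x$ on $F$. Let $K$ be the multigraph $(\mathcal C,F)$. For $S\subseteq\mathcal C$, let $F[S]$ be the edges of $K$ inside $S$, and let $\partial S$ be the edges leaving $S$. Define
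$$d(S)=|S|-2x(F[S])=x(\partial S)+\sum_{C\in S}\big(1-x(\partial C)\big).\tag{3}$$
A state is *valid* if

- (V1) $x(\partial C)\le1-\gamma$ for every cluster $C$, and
- (V2) $d(S)\ge1$ whenever $|S|$ is odd.

By Fact A, in a valid state $x$ lies in the matching polytope of $K$.

Condition (V1) gives $d(S)\ge\gamma|S|$. Moreover, $d$ is additive over the connected components of $S$ and equals $1$ on singletons. So, given (V1), it suffices to check (V2) for connected sets of size at least three. A connected odd set of size at least three is *critical* if $d(S)<1+\theta$. Link two critical sets if they intersect. A *group* is the union of the sets in one connected component of this relation. Distinct groups are disjoint.

For $X\subseteq V$, let $\mu(X)=\mathrm{mwm}(G[X])$. For a vertex $v$ in cluster $C$, let $\pi(v)=\mu(C)-\mu(C\setminus\{v\})\ge0$. Put
$$\hat w_{uv}=w(uv)-\pi(u)-\pi(v)\le1,\qquad \Phi=\sum_{C\in\mathcal C}\mu(C)+\hat w\cdot x .$$
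For a matching $N$ of $K$, let $N^+$ be a heaviest matching of $G$ whose edges between distinct clusters are exactly $N$. Then $w(N^+)=\sum_C\mu(C)+\hat w(N)$. Hence, in a valid state, $\Phi=\mathbb E\,w(N^+)$ for a random matching $N$ with marginals $x$.

The *double cover* of $K$ has nodes $(C,0)$ and $(C,1)$ for each cluster $C$. An edge between $C$ and $C'$ has the two copies $(C,0)(C',1)$ and $(C',0)(C,1)$. For a matching $\tilde N$ of the double cover, its *projection* assigns to each edge of $K$ half the number of its copies in $\tilde N$. The projection is a fractional matching, and it is nonzero on at most two edges at each cluster.

**Lemma 4** (auction). *Let $K$ have at most $n$ nodes, maximum degree $D$, and edge values $c_e\le2$. In $O(D/\eta^2)$ rounds on $K$, one can find a matching of the double cover whose projection $h$ satisfies $c\cdot h\ge c\cdot z-\eta n$ for every fractional matching $z$ of $K$.*

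*Proof.* Let $\beta=\eta/2$. Call the nodes $(C,0)$ buyers and the nodes $(C,1)$ items. All prices start at zero. The *profit* of an edge is its value minus the price of its item. A buyer is *active* if it is unmatched and has an edge of positive profit.

In each round, every active buyer bids along an edge of maximum profit. Every item that receives a bid accepts one, releases its previous buyer, and raises its price by $\beta$.

The number of active buyers never increases. Each price rises at most $3/\beta$ times, and a round with $a$ active buyers raises at least $a/D$ prices. So after $\lceil3D/\beta^2\rceil$ rounds, at most $\beta n$ buyers are active.

Now give each item its price, and give each buyer the larger of zero and its maximum profit. These numbers are nonnegative, and the two numbers on any edge sum to at least its value. Their total is therefore at least $2c\cdot z$.

On a matched edge, the sum exceeds the value by at most $\beta$. Unmatched nodes get zero, except for active buyers, which get at most $2$. Thus $2c\cdot z\le2c\cdot h+3\beta n$. ∎

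**Description of the Global Algorithm.** Let $\mathbf M$ be the output of the algorithm of Fact B, after removing any edges that share an endpoint. Then $\mathbf M$ is always a matching. Start with singleton clusters, $F=E$, and
$$x_e=(1-\gamma)\Pr[e\in\mathbf M].$$
This state is valid, and its value satisfies
$$\Phi_0\ge(1-3\gamma)\,\mathrm{mwm}(G)\ge\mathrm{mwm}(G)-\tfrac32\gamma n.$$
We use three operations.

- **Prune.** Delete from $F$ every edge with $x_e<\tau$, and every edge incident to a cluster with more than $1/\gamma$ vertices.
- **Contract.** For all groups $U$ simultaneously, merge $U$ into one cluster, delete $F[U]$ from $F$, and subtract $\kappa$ from $x_e$ for each $e\in\partial U$.
- **Move.** Obtain $h$ from Lemma 4 with $c=\hat w+2\gamma x$. Let $y=(1-\gamma)h$, and replace $x$ by $(1-\sigma)x+\sigma y$.

**Algorithm 1.**

1. Prune.
2. Repeat $J$ times: Contract, Prune, Move.

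Before each Contract, we have $x_e\ge\tau/2\ge2\kappa$ for all $e\in F$. So $x$ remains nonnegative.

**Lemma 5.** *In a valid state, every group $U$ is connected and has odd size. Moreover, $|U|\le2/\gamma$ and $d(U)\le1+\kappa$.*

*Proof.* Build $U$ by adding its critical sets one at a time, so that each new set intersects the current union $X$. Then $X$ is always connected. We claim that $|X|$ stays odd and that $d(X)\le1+\theta|X|$. Since $d(X)\ge\gamma|X|$ and $\theta\le\gamma/2$, the claim implies $|X|\le2/\gamma$ and $d(X)\le1+\kappa$.

The claim holds for the first set. Let $S\not\subseteq X$ be the next one. Applying the two standard inequalities for cuts to (3) gives
$$d(X)+d(S)\ge d(X\setminus S)+d(S\setminus X)+2\gamma|X\cap S|,$$
$$d(X)+d(S)\ge d(X\cap S)+d(X\cup S).$$
If $|X\cap S|$ were even, both differences would be odd. The first inequality would then give $2+\kappa+\theta\ge2+4\gamma$, which is false.

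Hence $|X\cap S|$ and $|X\cup S|$ are odd. The second inequality and (V2) give $d(X\cup S)\le d(X)+\theta$, as required. ∎

**Lemma 6.** *All states of Algorithm 1 are valid, and there is no critical set when Move begins.*

*Proof.* Consider Contract applied to a valid state. For a group $U$, equation (3) gives $x(\partial U)\le1+\kappa-3\gamma\le1-\gamma$. So (V1) is preserved.

Let $S'$ be a connected odd set of size at least three in the new state. Let $S$ be the set of old clusters that it contains. By Lemma 5, $|S|$ is odd. We write $d'$ for the new function $d$.

If $S'$ contains no merged cluster, then $S$ was not critical, and $d'(S')=d(S)\ge1+\theta$. Otherwise, suppose that $S'$ contains the merged groups $U_1,\dots,U_k$. By connectivity, each of them is incident to an edge inside $S'$, and it subtracted $\kappa$ from that edge. Therefore
$$d'(S')\ge d(S)-\sum_{i=1}^k\big(d(U_i)-1\big)+2k\kappa\ge1+k\kappa\ge1+\theta .$$
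So the new state is valid and has no critical set.

Prune preserves validity and creates no critical set, because deleting edges cannot decrease $d$.

Move preserves (V1), since $y$ satisfies it. The function $d(S)$ is affine in $x$ and nonnegative at $y$. So after Move, every connected odd set of size at least three has $d(S)\ge(1-\sigma)(1+\theta)\ge1$. ∎

**Lemma 7.** *All Prune and Contract operations together decrease $\Phi$ by at most $2\gamma n$, and decrease $\|x\|_2^2$ by at most $n$.*

*Proof.* Edges pruned for being below $\tau$ carry total $x$-value at most $\tau|E|\le\gamma n/2$. A cluster with more than $1/\gamma$ vertices loses edges of total value at most $1$ and never changes again. There are at most $\gamma n$ such clusters. Since $\hat w\le1$, Prune decreases $\Phi$ by at most $\frac32\gamma n$ in total.

Next consider one Contract. Let $k_e\in\{0,1,2\}$ be the number of groups $U$ with $e\in\partial U$. We show that $\Phi$ decreases by at most $\kappa\sum_ek_e$.

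Let $N$ be a random matching of $K$ with marginals $x$. Call a group $U$ *full* if $N$ has $(|U|-1)/2$ edges inside $U$, which is the largest possible number. The expected shortfall from this number is $(d(U)-1)/2$. So $U$ fails to be full with probability at most $\kappa/2$.

Remove from $N$ and from $N^+$ the edges of $N$ that leave non-full groups. An edge $e$ is removed with some probability $r_e\le\kappa k_e$. At most one edge of $N$ leaves a full group. Hence the surviving edges between distinct new clusters form a matching of the new multigraph, with marginals $x_e-r_e$. The remainder of $N^+$ extends this matching inside the new clusters.

Consequently, with the new clusters and the vector $x-r$, the value is at least $\Phi-\sum_er_e$. Lowering this vector to $x-\kappa k$ costs at most $\sum_e(\kappa k_e-r_e)$ more. This proves the bound for one Contract.

A cluster can be merged only while it has at most $1/\gamma$ vertices. So the cluster of a given vertex is merged at most $1/\gamma$ times. Over the whole execution, the quantities $\kappa k_e$ therefore sum to at most $\kappa\Delta n/\gamma=\gamma n/4$. The bound on $\Phi$ follows.

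Finally, deleting a coordinate decreases $\|x\|_2^2$ by at most its value, and lowering a coordinate by $a$ decreases it by at most $2a$. Edges inside groups carry total value at most $\sum_U(|U|-1)/2\le n/2$ over the execution. The total decrease is at most $\frac32\gamma n+\frac12\gamma n+\frac12n\le n$. ∎

Define the *excess* of a state by $\xi=\sum_C\max\{0,\deg_K(C)-2\}$.

**Lemma 8.** *At the end of Algorithm 1, $\xi\le\gamma n$ and $\Phi\ge\mathrm{mwm}(G)-6\gamma n$.*

*Proof.* The excess never increases. This is clear for deletions, and Move does not change $K$. A group $U$ is connected, so it has at least $|U|-1$ inner edges. Hence the degree of the merged cluster, minus two, is at most $\sum_{C\in U}(\deg_K(C)-2)$.

Let $\Psi=\Phi+\gamma\|x\|_2^2$. In a valid state, both $\Phi$ and $\|x\|_2^2$ lie in $[0,n/2]$. A Move changes $\Psi$ by exactly
$$\sigma\,c\cdot(y-x)+\gamma\sigma^2\|y-x\|_2^2 .$$
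Lemma 4, with $z=x/(1-\gamma)$, gives $c\cdot(y-x)\ge-\eta n$. Moreover, $y$ vanishes on at least $\xi/2$ edges of $F$, and each of them has $x_e\ge\tau$. Thus $\|y-x\|_2^2\ge\tau^2\xi/2$.

Summing over the $J$ moves and using Lemma 7, we obtain
$$\Psi_{\rm end}\ge\Psi_0-4\gamma n+2\xi_{\rm end}/\gamma .$$
Since $\Psi_0\ge0$, $\Psi_{\rm end}\le n$ and $4\gamma\le1$, we get $\xi_{\rm end}\le\gamma n$. The same inequality gives
$$\Phi_{\rm end}\ge\Psi_{\rm end}-\tfrac12\gamma n\ge\Phi_0-\tfrac92\gamma n\ge\mathrm{mwm}(G)-6\gamma n.\qquad∎$$

*Proof of Theorem 3.* Run Algorithm 1, and then delete the edges at all clusters of degree greater than two. By Lemma 8, this decreases $\Phi$ by at most $\gamma n$. The state is still valid, so $K$ has a matching $N$ with $w(N^+)\ge\mathrm{mwm}(G)-7\gamma n$.

Call a component of $K$ *small* if it has at most $1/\gamma$ clusters. We build a matching $\tilde N$ of the double cover. On each small component, take both copies of a matching that maximizes $\hat w$. On the other components, apply Lemma 4 with $c=\hat w$. Then $\hat w(\tilde N)\ge2\hat w(N)-2\gamma n$.

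For each node $(C,i)$, choose a matching $M_{C,i}$ as follows. If $\tilde N$ covers the node by a copy of an edge with endpoint $v\in C$, take a heaviest matching of $G[C\setminus\{v\}]$. Otherwise take a heaviest matching of $G[C]$. Let $H$ consist of all the $M_{C,i}$ and all edges that have a copy in $\tilde N$. Each of $(C,0)$ and $(C,1)$ contributes at most one edge at any vertex of $C$. So $H$ has maximum degree at most two.

Counted with multiplicity, these edges have weight
$$2\sum_C\mu(C)+\hat w(\tilde N)\ge2w(N^+)-2\gamma n .$$
For the analysis, discard the copies of one edge from each component of $K$ that is not small. This costs at most $2\gamma n$ and turns these components into unions of paths.

What remains splits into two matchings of $H$. On a small component this is immediate. On a path, take a proper coloring $\chi$ of the clusters by $\{0,1\}$. Then no edge of $\tilde N$ joins the nodes $(C,\chi(C))$ to the nodes $(C,1-\chi(C))$, and each of these two classes contributes a matching. The heavier of the two matchings proves (2).

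It remains to count rounds. The probability $\Pr[e\in\mathbf M]$ is a function of a ball of radius $\mathrm{poly}(1/\gamma,\log\Delta)$ around $e$, so it can be computed deterministically. By Lemma 5, every cluster has at most $2/\gamma^2$ vertices, and the groups can be identified within distance $O(1/\gamma)$ in $K$. Whenever Lemma 4 is applied, $D\le1/\tau$. Thus each of the $J$ iterations, and the final step, takes $\mathrm{poly}(\Delta/\gamma)$ rounds. ∎

## 5 Matchings in Colored Paths and Cycles

**Terminology and Notation.** In this section, $H$ is a subgraph of $G$ of maximum degree at most two. Its edges have arbitrary positive weights, and they have colors from $[q]$. The coloring need not be proper. Note that $w(H)\le3\,\mathrm{mwm}(H)$. All communication takes place along $H$.

Fix an integer $L\ge2$. A component is *short* if it has at most $10L^2$ edges, and *long* otherwise. A component is *periodic* if it is equipped with a direction, a period $\ell\le L$, and a *phase* in $\mathbb Z_\ell$ for each edge, subject to two conditions:

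- The phase increases by one from each edge to the next.
- The color, the weight, the tail port and the head port of an edge depend only on its phase.

**Lemma 9.** *In $\mathrm{poly}(L,\log(q\Delta))$ deterministic rounds, one can round the weights down by factors of at most $1+1/L$, and delete edges of total rounded weight at most $5w(H)/L$, so that every remaining long component is periodic. Its vertices know the direction, the period and the phases of their edges.*

*Proof.* Round each weight down to a power of $1+1/L$. Delete each edge that has, within distance $L$, an edge at least $L^2$ times heavier. This costs at most $2L\cdot w(H)/L^2=2w(H)/L$. Let $Q=\lceil\log_{1+1/L}L^2\rceil$. If two remaining edges are within distance $L$ and their exponents agree modulo $Q$, then their weights are equal.

A *dart* is an edge with a direction. Label each dart by its color, its exponent modulo $Q$, its two ports, and a bit telling whether its tail has the smaller ID. The label of a dart determines the label of its reverse. From now on we work only on long components.

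*Cutting near aperiodic places.* The *window* of a dart is the word formed by the labels of the $2L$ consecutive darts starting with it, if these exist. A dart is *irregular* if it has a window with no period at most $L$. Join two irregular darts if one follows the other, in the same direction, after $j\le L$ steps. Joined darts have different windows, since otherwise the first window would have period $j$. So the windows properly color a graph of degree at most $2L$, and Fact E yields a maximal independent set in it.

For each selected dart, delete the lightest of the $L$ edges starting with it. In each direction these intervals are disjoint, so this costs at most $2w(H)/L$. Every irregular dart is now within distance $2L$ of a deleted edge.

In each remaining long path, number the edges from each end, and delete the lightest edge in positions $2L+1,\dots,3L$. This costs at most $w(H)/L$. In a component that is still long, every dart had a window with a period at most $L$.

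*Finding the period.* Consider two consecutive windows, with least periods $\ell,\ell'\le L$. They overlap in $2L-1$ letters. By Fact F, the overlap has period $\gcd(\ell,\ell')$. It contains a full period of each window, so $\ell=\gcd(\ell,\ell')=\ell'$. Thus the labels of the whole component have least period $\ell$, and any $2L$ consecutive labels reveal it. On a cycle, $\ell$ divides the length. By the choice of $Q$, the weights have period $\ell$ too.

*Finding the direction and the phases.* There are $2\ell$ ways to read one period, given by a direction and a starting position modulo $\ell$. We claim that they give distinct words. For readings in the same direction, this follows from the minimality of $\ell$.

Suppose that two readings in opposite directions agree. Start them facing each other, at most $\ell$ edges apart, and advance both until they meet. Then either two darts leaving the same vertex have the same label, or a dart has the same label as its reverse. The ports exclude the first case, and the ID bit excludes the second.

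The lexicographically least reading therefore defines a direction and phases on which all vertices of the component agree. ∎

**Lemma 10.** *Let $3\le p\le\infty$. Suppose that, in every long component of $H$, edges at odd distance less than $p$ have different colors. Then a matching of weight at least $(1-1/p-O(1/L))\,\mathrm{mwm}(H)$ can be found deterministically in $\mathrm{poly}(L,\log(q\Delta))$ rounds.*

*Proof.* Apply Lemma 9, which loses an $O(1/L)$ fraction of the optimum. Solve the short components exactly.

Consider a long component with period $\ell$. By the assumption on colors, $\ell$ is even or at least $p$. Let $Z$ be the weighted cycle whose edges are the $\ell$ phases. For $\ell=2$, it consists of two parallel edges. Let $I$ and $I^*$ be the optimal weights of an integral and a fractional matching in $Z$. If $\ell$ is even, then $Z$ is bipartite and $I=I^*$. If $\ell$ is odd, Fact A gives $I\ge(1-1/\ell)I^*$. In both cases $I\ge(1-1/p)I^*$.

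All vertices of the component choose the same optimal matching of $Z$, by a fixed rule, and output the edges with these phases. The result is a matching.

Let the component have at least $m\ell$ and fewer than $(m+1)\ell$ edges, so that $m\ge L$. The output has weight at least $mI$. Each vertex of $Z$ corresponds to at most $m+1$ vertices of the component. So any matching of the component, projected to $Z$ and divided by $m+1$, is a fractional matching. The optimum is therefore at most $(m+1)I^*$, and the lemma follows. ∎

## 6 A CentLocal Approximate MWM Algorithm

**Theorem 11.** *Let $t\ge1$ be odd, let $\delta\in(0,1)$, and let the weights lie in $[w_{\min},1]$. There is a deterministic stateless CentLocal algorithm for $(1-\frac1{t+2}-\delta)$-approximate MWM with at most $t\log^*n+2^B$ probes and probe radius at most $\frac t2\log^*n+B$, where $B=\mathrm{poly}(t\Delta/(\delta w_{\min}))$.*

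**Tracks.** Assume that $L\ge t$, and let $P$ be a long periodic component. Number its vertices $v_i$ along its direction, so that $v_iv_{i+1}$ has phase $i\bmod\ell$. There are ports $\alpha_i$ and $\beta_i$, depending only on $i\bmod\ell$, that lead from $v_i$ to $v_{i+1}$ and to $v_{i-1}$, respectively.

The *track* of $P$ is a sequence $(a_i)_{i\in\mathbb Z}$. If $P$ is a cycle, it lists the IDs obtained by going around $P$ indefinitely. If $P$ is a path, it lists the IDs of $P$ and is continued as follows.

Beyond the last vertex, keep following the ports $\alpha_i$ in $G$. Stop when a port is missing or leads to one of the last $t$ vertices. After stopping, repeat the values $N+1,\dots,N+t+1$ cyclically, where $N$ bounds the IDs. Continue backwards from the first vertex in the same way, using the ports $\beta_i$.

By construction, $a_i\ne a_{i+j}$ for $1\le j\le t$. Inside $P$, following the ports simply walks along $P$. So the track can be read at one probe per entry, without knowing where $P$ ends.

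Take $f$ and $k=\log^*(n+t)+O(1)$ from Fact D, for values up to $N+t+1$. Define
$$g_i=\big(f(a_i,a_{i+j},a_{i+2j},\dots,a_{i+kj})\big)_{j=1}^t\in[6]^t .$$
For $j\le t$, the vectors $g_i$ and $g_{i+j}$ differ in coordinate $j$. The *track color* of the edge $v_iv_{i+1}$ is $g_{i-\lfloor tk/2\rfloor}$. It depends only on the entries within $\lceil tk/2\rceil$ positions of $i$.

**Algorithm 2.** Let $L=\Theta(t/\delta)$, with a sufficiently large constant.

1. Compute $H$ by Theorem 3, with error $\delta/2$.
2. Apply Lemma 9 to $H$, with a single color. Call the result $H_1$.
3. Give the edges of each long component of $H_1$ their track colors. Give all other edges a fixed color.
4. Apply Lemma 10 to $H_1$, with $p=t+2$.

*Proof of Theorem 11.* In a long component of $H_1$, distinct edges within distance $t$ have different colors. So Lemma 10 applies. The approximation ratio is at least $1-\frac1{t+2}-\frac\delta2-O(1/L)$, as required.

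Step 4 takes $R=\mathrm{poly}(L,\log\Delta)$ rounds, and it communicates only along $H_1$. We may assume that $R>10L^2$.

Given a query $e$, first probe a ball of radius $\mathrm{poly}(t\Delta/(\delta w_{\min}))$ around it and simulate steps 1 and 2. This determines whether $e\in H_1$. If so, it also determines the part of the component of $e$ within distance $R+1$, including the direction and phases if the component is long.

The only missing information is the track colors of these edges. They all come from a single track. To obtain them, read $tk/2+R+O(1)$ entries in each direction from $e$. This takes $t\log^*n+O(R)+\mathrm{poly}(t)$ probes, all within distance $\frac t2\log^*n+O(R)+\mathrm{poly}(t)$ of $e$.

Every query is answered according to the output of Algorithm 2, so the answers are consistent. ∎

## 7 A DistLocal Approximate MWM Algorithm

**Theorem 12.** *Let $t\ge1$ be odd and let $\delta\in(0,1)$. A deterministic DistLocal algorithm computes a $(1-\frac1{t+2}-\delta)$-approximate MWM in*

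1. *$\frac t2\log^*n+\mathrm{poly}(t\Delta/(\delta w_{\min}))$ rounds, for weights in $[w_{\min},1]$;*
2. *$\frac t2\log^*n+\mathrm{poly}(t)\cdot(\Delta/\delta)^{O(1/\delta)}$ rounds, for arbitrary positive weights.*

*Proof.* Part 1 follows from the probe radius in Theorem 11.

For part 2, let $s=\Theta(1/\delta)$ be a sufficiently large integer, and let $b=4\Delta^2s$. Delete every edge that is adjacent to an edge at least $b$ times heavier. Since $w(E)\le2\Delta\,\mathrm{mwm}(G)$, the deleted weight is at most $2\Delta w(E)/b\le\mathrm{mwm}(G)/s$.

The *level* of an edge $e$ is $\lfloor\log_bw(e)\rfloor$. For each $j\in\mathbb Z_s$, obtain $G_j$ by also deleting the edges whose level is $j$ modulo $s$. For some $j$, we have $\mathrm{mwm}(G_j)\ge(1-2/s)\,\mathrm{mwm}(G)$.

The levels of adjacent edges in $G_j$ differ by at most one. So the levels in a component lie between two consecutive deleted levels, and each of its vertices knows which two. The component can therefore scale its weights into $[b^{-s},1]$ without communication.

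Run part 1 on all the graphs $G_j$ in parallel. Its guarantee holds for each component separately, because the execution there is unchanged if all other vertices are made isolated. We obtain matchings $M_j$, one of which has ratio at least $1-\frac1{t+2}-O(1/s)$ when part 1 is run with error $1/s$.

It remains to combine these matchings. Given two matchings $M$ and $M'$, color each edge of $M\cup M'$ according to whether it is in $M$. Edges at odd distance get different colors. Lemma 10, with $p=\infty$ and $L=s^2$, gives a matching of weight at least $(1-O(1/s^2))\max\{w(M),w(M')\}$.

Combining the $M_j$ one after another loses an $O(1/s)$ fraction and takes $\mathrm{poly}(s,\log\Delta)$ further rounds. ∎

**Corollary 13.** *Fix $\Delta\ge2$, an odd $t\ge1$, and $\frac1{t+2}<\varepsilon<\frac1t$. The deterministic round complexity of $(1-\varepsilon)$-approximate MCM, and of MWM, is $(\frac t2\pm o(1))\log^*n$. For MCM, and for MWM with fixed $w_{\min}$, the deterministic stateless probe complexity is $(t\pm o(1))\log^*n$.*

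*Proof.* Apply Theorem 1 with $p=t$. Apply Theorems 11 and 12 with $\delta=\varepsilon-\frac1{t+2}$. ∎

## 8 Future Work

For $\varepsilon=1/p$ with odd $p\ge3$, our results only place the coefficient of the round complexity between $(p-2)/2$ and $p/2$. The first open case is whether ratio exactly $2/3$ can be achieved in $\frac12\log^*n+O(1)$ rounds for every fixed $\Delta$. It is also open whether the optimal coefficient can be combined with an additive term polylogarithmic in $\Delta$.
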